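\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\clip}{\operatorname{clip}}

\title{On the Optimal Exponent of AdamW:\\ The Cube Root Attains the Minimax Rate Measured by $\ell_1$ Norm}
\author{Claude}
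\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamW divides its momentum by the square root of a second-moment estimate. We show that for $L$-smooth nonconvex problems with the gradient measured by the $\ell_1$ norm, the optimal exponent is $1/3$. Let $d$ be the dimension, $K$ the number of iterations, $\Delta$ the initial gap, and $\sigma_i^2$ a bound on the noise variance of coordinate $i$. For $K$ beyond a dimension-free threshold, AdamW with a cube root converges at the rate
$\bO\big(\sqrt[4]{(\sum_i\sigma_i^{2/3})^3L\Delta/K}+\sqrt{dL\Delta/K}\big)$.
The bound has no logarithmic factor and allows $\varepsilon=0$ and any fixed momentum parameter. The algorithm is not told which coordinates are noisy. We prove a matching lower bound for all randomized stochastic gradient algorithms, provided that the $\bO(\ln^2K)$ noisiest coordinates carry at most half of $\sum_i\sigma_i^{2/3}$. Every other exponent in $[0,1)$ loses a power of $d$, however the hyperparameters are tuned. For the square root, the loss in iteration complexity can be as large as $\Omega(d^{1/3}/\ln^3d)$. More generally, each $\ell_q$ norm with $1\le q<2$ has exactly one optimal exponent in $[0,1)$, namely $\frac{2-q}{4-q}$. As a consequence, a lower bound conjectured by Li, Dong and Lin is true for dense noise and false in general.
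\end{abstract}

\section{Introduction}

AdamW \cite{adamw} scales each coordinate by the inverse square root of a second moment. This rule comes from the regret analysis of AdaGrad \cite{duchi,mcmahan} and reached deep learning through RMSProp and Adam \cite{adam}. For nonconvex problems, Li, Dong and Lin \cite{source} proved that AdamW satisfies
\begin{equation}\label{source-rate}
\frac1K\sum_{k=1}^K\E\|\nabla f(\x^k)\|_1\le\bO\left(\sqrt[4]{\frac{d^2\sigma^2L\Delta}{K}}+\sqrt{\frac{dL\Delta}{K}}\right),
\end{equation}
where $\sigma^2$ bounds the total noise variance. They left the tightness in $d$ open. To settle it, they conjectured that the lower bound
\begin{equation}\label{conjecture}
\Omega\left(\sqrt[4]{\frac{d\|\bs\|_1^2L\Delta}{K}}+\sqrt{\frac{dL\Delta}{K}}\right),\qquad \bs=(\sigma_1,\dots,\sigma_d),
\end{equation}
which Jiang, Maladkar and Mokhtari \cite{jiang} proved for SGD under coordinate-wise variance bounds $\sigma_i^2$, holds for all stochastic first-order algorithms.

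Behind the conjecture lies the question of whether AdamW scales the coordinates in the best possible way. The expression (\ref{conjecture}) is a natural candidate for the limit. Specialized to Euclidean smoothness, the guarantees for AdaGrad, RMSProp, Adam and SignSGD in \cite{jiang,rmsprop,kimfan,tao} do not go below it. We answer the question by treating the exponent as a parameter, as in Algorithm \ref{alg}. The choice $p=\frac12$ is AdamW in the form studied in \cite{source}, and $p=0$ is momentum SGD with decoupled weight decay.

\begin{algorithm}[H]
\caption{AdamW with exponent $p$}\label{alg}
\begin{algorithmic}
\STATE Hyperparameters: $\eta>0$, $\theta,\beta\in[0,1)$, $\lambda\in[0,1/\eta]$, $\varepsilon\ge0$
\STATE Initialize $\x^1$, $\m^0=0$, $\bv^0=0$
\FOR{$k=1,2,\dots,K$}
\STATE $\g^k=\mbox{GradOracle}(\x^k)$
\STATE $\m^k=\theta\m^{k-1}+(1-\theta)\g^k$
\STATE $\bv^k=\beta\bv^{k-1}+(1-\beta)(\g^k)^{2}$
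\STATE $\x^{k+1}=(1-\lambda\eta)\x^k-\eta\,\m^k/(\bv^k+\varepsilon)^p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

Write $\|\bs\|_{2/3}=(\sum_i\sigma_i^{2/3})^{3/2}$. Our three main results concern the rate
\begin{equation}\label{our-rate}
\sqrt[4]{\frac{\|\bs\|_{2/3}^2L\Delta}{K}}+\sqrt{\frac{dL\Delta}{K}}.
\end{equation}
H\"older's inequality gives $\|\bs\|_{2/3}^2\le d\|\bs\|_1^2\le d^2\|\bs\|_2^2$, and each inequality can be loose by a factor of $d$.

\begin{enumerate}
\item \textbf{The cube root attains (\ref{our-rate})} (Theorem \ref{thm-upper}). All hyperparameters are scalars, $\theta$ may be any constant such as $0.9$, and $\varepsilon$ may be zero.
\item \textbf{No algorithm improves on (\ref{our-rate})} (Theorem \ref{thm-lower}), even if it is randomized and knows $\bs$. This holds when the $\bO(\ln^2K)$ noisiest coordinates carry at most half of $\sum_i\sigma_i^{2/3}$.
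\item \textbf{No other exponent attains (\ref{our-rate})} (Theorem \ref{thm-other} and Corollary \ref{cor}). For each $p\in[0,1)\setminus\{\frac13\}$, including standard AdamW, the loss is a power of $d$ for every choice of $(\eta,\theta,\beta,\lambda,\varepsilon)$.
\end{enumerate}

We prove all three results for every $\ell_q$ norm with $1\le q<2$. The optimal exponent is $\frac{2-q}{4-q}$. It equals $\frac13$ at $q=1$ and tends to $0$, the exponent of SGD, as $q\to2$. It never equals $\frac12$.

\subsection{Notation and Assumptions}

Powers and quotients of vectors are taken entrywise, with $0/0=0$. We write $\|\x\|_a=(\sum_i|\x_i|^a)^{1/a}$ for all $a>0$, and $\|\cdot\|=\|\cdot\|_2$. The sigma field $\F_k$ is generated by $\g^1,\dots,\g^k$ and by the random seed of the algorithm, if there is one. A \emph{problem} is a function $f$ and an oracle that satisfy the following assumptions, where $L,\Delta>0$.

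\begin{assumption}
For all $\x,\y$ we have $\|\nabla f(\y)-\nabla f(\x)\|\le L\|\y-\x\|$. Moreover, $f(\x^1)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}
$\E[\g^k|\F_{k-1}]=\nabla f(\x^k)$.
\end{assumption}
\begin{assumption}
$\E[|\g_i^k-\nabla_if(\x^k)|^2|\F_{k-1}]\le\sigma_i^2$ for $i=1,\dots,d$.
\end{assumption}

Assumption 3 is the noise model of the conjecture. It is stronger than the bound on the total variance under which (\ref{source-rate}) holds. We label the coordinates so that $\sigma_1\ge\dots\ge\sigma_d$. Throughout, $q\in[1,2)$ and
\[
p_q=\frac{2-q}{4-q},\qquad s=\frac{2q}{4-q},\qquad r=\frac{q}{2-q}.
\]
For $q=1$ these are $\frac13$, $\frac23$ and $1$. We will use the identities
\[
s=2-4p_q=2p_qr,\qquad \frac1s=\frac1q+\frac1{2r}=\frac2q-\frac12 .
\]
The error and the target rate are
\[
\Err_q=\frac1K\sum_{k=1}^K\E\|\nabla f(\x^k)\|_q,\qquad
\Rate_q=\max\left\{\sqrt[4]{\frac{\|\bs\|_s^2L\Delta}{K}},\ d^{\frac1q-\frac12}\sqrt{\frac{L\Delta}{K}}\right\}.
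\]
Unless we say otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Symbols introduced in a proof section are local to that section.

\section{Convergence Rate of AdamW with the Optimal Exponent}

\begin{theorem}\label{thm-upper}
For every $\theta\in[0,1)$ there are constants $c_\theta\in(0,1]$ and $C_\theta\ge2$, depending only on $\theta$, with the following property. Let Assumptions 1--3 hold, let $K\ge\max\{C_\theta,(\|\bs\|_2^2/(L\Delta))^4\}$, and define
\[
\nu=\max\left\{\frac{\|\bs\|_s}{d^{1/s}},\sqrt{\frac{L\Delta}{dK}}\right\},\qquad \hat\sigma^2=\max\left\{\|\bs\|_2^2,\frac{L\Delta}{K}\right\}.
\]
Run Algorithm \ref{alg} with
\[
p=p_q,\quad \beta=1-\frac1K,\quad \eta=c_\theta\,\nu^{2p-1}\sqrt{\frac{\Delta}{KdL}},\quad 0\le\varepsilon\le\nu^2,\quad \lambda\eta K\le c_\theta^2\sqrt[4]{\frac{L\Delta}{K\hat\sigma^2}}.
\]
If $\lambda>0$, assume also that $\|\x^1\|_\infty\le\sqrt{K\Delta/(dL)}$. Then $\Err_q\le C_\theta\Rate_q$. In particular, for $p=\frac13$,
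\[
\frac1K\sum_{k=1}^K\E\|\nabla f(\x^k)\|_1\le C_\theta\left(\sqrt[4]{\frac{\|\bs\|_{2/3}^2L\Delta}{K}}+\sqrt{\frac{dL\Delta}{K}}\right).
\]
\end{theorem}

Neither the gradient nor the noise is assumed to be bounded. The proof is in Section \ref{sec-upper}.

\subsection{Optimality of the Convergence Rate}

In the next theorem, an algorithm is any randomized rule that starts from $\x^1=0$ and chooses $\x^k$ after seeing $\g^1,\dots,\g^{k-1}$. It may depend on $L$, $\Delta$, $\bs$ and $K$. Let $\bs_{\ge n}=(\sigma_n,\dots,\sigma_d)$.

\begin{theorem}\label{thm-lower}
For every $K$ there is an integer $n\le C\ln^2(2K)$ with the following property. If $d\ge n$ and $K\ge\|\bs\|_2^2/(L\Delta)$, then for every algorithm there is a problem on which
\[
\Err_q\ge c\max\left\{\sqrt[4]{\frac{\|\bs_{\ge n}\|_s^2L\Delta}{K}},\ d^{\frac1q-\frac12}\sqrt{\frac{L\Delta}{K}}\right\}.
\]
In particular, $\Err_q\ge\frac c2\Rate_q$ if $\sum_{i<n}\sigma_i^s\le\frac12\sum_{i\le d}\sigma_i^s$.
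\end{theorem}

Under the hypotheses of Theorem \ref{thm-upper} and of this last statement, the minimax rate is therefore $\Theta(\Rate_q)$.

\subsection{The Conjectured Lower Bound}

Suppose first that the noise is dense, in the sense that $\|\bs\|_1\ge a\sqrt d\,\|\bs\|_2>0$ for a constant $a>0$. This is the case that \cite{source} compares with (\ref{source-rate}). If $d\ge4n/a^2$, then $\|\bs_{\ge n}\|_1\ge\|\bs\|_1-\sqrt n\|\bs\|_2\ge\frac12\|\bs\|_1$. H\"older's inequality gives
\[
\|\bs_{\ge n}\|_{2/3}^2\ge\frac{\|\bs_{\ge n}\|_1^4}{\|\bs\|_2^2}\ge\frac{a^2}{16}\,d\|\bs\|_1^2 .
\]
So Theorem \ref{thm-lower} proves (\ref{conjecture}) for dense noise. Taking $\sigma_i=\sigma/\sqrt d$ shows that (\ref{source-rate}) is minimax optimal when only the total variance is bounded, provided that $d\ge C\ln^2(2K)$ and $K\ge\sigma^2/(L\Delta)$.

For general $\bs$ the conjecture is false. If $\sigma_i=i^{-3/2}$, then $d\|\bs\|_1^2\ge d$ while $\|\bs\|_{2/3}^2\le(1+\ln d)^3$. For large $d$ and $K$, Theorem \ref{thm-upper} then contradicts (\ref{conjecture}).

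\subsection{Where the Cube Root Comes From}

Consider SGD with fixed step sizes $\eta_i\le1/L$. The descent inequality and Cauchy--Schwarz give
\[
\Err_1^2\le\Big(\sum_i\frac1{\eta_i}\Big)\Big(\frac{2\Delta}{K}+L\sum_i\eta_i^2\sigma_i^2\Big).
\]
For large $K$ the right-hand side is minimized by $\eta_i\propto(\sigma_i^2)^{-1/3}$. In a regret bound the noise instead costs $\sum_i\eta_i\sigma_i^2$, which leads to $\eta_i\propto(\sigma_i^2)^{-1/2}$. Smoothness makes the cost quadratic in the step size, and this changes the exponent. The calculation presupposes that $\bs$ is known. Theorem \ref{thm-upper} shows that $\bv^k$ can take its place at the cost of a constant factor.

\subsection{Settings of $\varepsilon$, $\theta$, $\beta$ and $\lambda$}

The proof of (\ref{source-rate}) takes $\varepsilon$ of order $\sigma^2/d$ and $1-\theta$ of order $K^{-1/2}$, and \cite{source} asks whether such a large $\varepsilon$ is necessary. With the cube root and Assumption 3, neither setting is needed. Our conditions on $\x^1$ and on the total decay $\lambda\eta K$ agree with theirs up to constants. We do need $\beta$ close to one and a longer horizon. The noise enters the hyperparameters only through $\|\bs\|_s$ and, if $\lambda>0$, through $\|\bs\|_2$.

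\section{Suboptimality of Every Other Exponent}

A large $\varepsilon$ moves AdamW towards SGD. Since $\frac13$ lies between $0$ and $\frac12$, one might hope to imitate the cube root by tuning $\varepsilon$, or to compensate with momentum and weight decay. The next theorem limits what tuning can achieve. For $\sigma_d>0$, define
\[
\Lambda_p(\bs)=\inf_{e\ge0}\ \|\w\|_r\,\big\|\bs/\sqrt{\w}\big\|_q^2,\qquad\text{where }\w=(\bs^2+e)^p .
\]
By H\"older's inequality the product is at least $\|\bs\|_s^2$, with equality only if $\w$ is proportional to $(\bs^2)^{p_q}$.

\begin{theorem}\label{thm-other}
Let $p\in[0,1)$, $\sigma_d>0$, $K\ge8$ and $\x^1=0$. For every choice of $(\eta,\theta,\beta,\lambda,\varepsilon)$ there is a problem, with a convex separable objective and bounded noise, on which Algorithm \ref{alg} satisfies
\[
\Err_q\ge c_p\min\left\{\sqrt[4]{\frac{\Lambda_p(\bs)L\Delta}{K}},\ \sigma_d,\ \sqrt{L\Delta}\right\}.
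\]
The constant $c_p>0$ depends only on $p$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\sigma_i=i^{-1/s}$, $L=\Delta=1$, $\x^1=0$, $d\ge2$ and $K\ge d^7$. Then $\Rate_q\le\sqrt[4]{(1+\ln d)^3/K}$. In contrast, for every $p\in[0,1)\setminus\{p_q\}$ and every choice of the hyperparameters, there is a problem on which
\[
\Err_q\ge\frac{c_p}2\sqrt[4]{\frac{d^{\,\delta}}{K}},\qquad\text{where }\delta=\frac{|p-p_q|}{r\max\{p,p_q\}}>0 .
\]
Hence $p_q$ is the only exponent in $[0,1)$ for which some tuning gives $\Err_q=\bO(\Rate_q)$ for all large $K$, with a constant independent of $d$ and $\bs$.
\end{corollary}

For the $\ell_1$ norm, $\delta=\frac13$ for AdamW and $\delta=1$ for momentum SGD. On this noise profile, optimally tuned AdamW therefore needs $\Omega(d^{1/3}/\ln^3d)$ times as many iterations as the cube root to guarantee a given small error.

The gap also occurs when the dimension is much larger than $K$. Apply Theorem \ref{thm-other} to $(\bs/\sqrt N,\Delta/N)$ and take $N$ independent copies of the resulting problem. The lower bound and $\Rate_q$ are both multiplied by $N^{1/q-1/2}$, so their ratio is the same in dimension $Nd$. For $N\ge2n$, the last condition of Theorem \ref{thm-lower} holds as well.

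\section{Literature Comparisons}

\subsection{AdaGrad: Comparison with \cite{jiang}}

The closest earlier work is that of Jiang, Maladkar and Mokhtari, who allow a smoothness constant $L_i$ for each coordinate. Their upper bound for AdaGrad involves $\|\bs\|_1^2\sum_iL_i$. Their lower bound, which is specific to AdaGrad, involves $(\sum_i\sigma_i^{2/3}L_i^{1/3})^3$. So the quantity $\|\bs\|_{2/3}$ already appears in their work, and our proof of Theorem \ref{thm-lower} divides $\Delta$ among the coordinates as they do. When all $L_i$ equal $L$, their two expressions agree up to constants only for dense noise. Our results show that the smaller expression is attainable and is a barrier for all algorithms, and that AdamW with the square root does not attain it.

\subsection{Adam and SignSGD: Comparison with \cite{kimfan,tao}}

Kim and Fan \cite{kimfan} give Adam a separate $\varepsilon_i$ for each coordinate, chosen from known noise and curvature bounds. For finite variance and $L_i=L$, their rate is the first term of (\ref{conjecture}). Their separation from a shared $\varepsilon$ concerns the exponent of $K$ under heavy-tailed noise. Tao, Yu and Zhang \cite{tao} prove matching bounds for SignSGD under $\ell_\infty$ smoothness, and Xie, Mohamadi and Li \cite{xie} analyze Adam in a related geometry. These smoothness models differ from ours, so the results do not conflict with Theorem \ref{thm-other}. Our optimal exponent is specific to the Euclidean smoothness assumed in \cite{source}.

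\subsection{Other Exponents: Comparison with \cite{padam,shampoo}}

The idea of changing the exponent is not new. Chen et al.\ \cite{padam} introduced $p\in(0,\frac12]$ into AMSGrad to improve generalization. Li, Dong and Lin \cite{shampoo} analyze AdamW-style Shampoo with general exponents. Their stationarity measure changes with the exponent, and they note that this makes the resulting rates hard to compare. We fix the measure and compare the exponents within it. We know of no earlier result that singles out one exponent by matching upper and lower bounds in this setting.

\subsection{Lower Bounds: Comparison with \cite{carmon,arjevani}}

Theorem \ref{thm-lower} uses the zero chains of Carmon et al.\ \cite{carmon} and the Bernoulli masking of Arjevani et al.\ \cite{arjevani}. Their constructions for randomized algorithms need dimension polynomial in $K$. We need one hard block for each noise level, so we shrink the blocks by arranging the chain like a binary counter. We do not try to minimize the block size. For lower bounds in fixed dimension, see the recent preprint \cite{fixed}.

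\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper}

\begin{proof}
In this proof $C$ may depend on $\theta$. In steps (1) and (2) it does not depend on $c_\theta\le1$, which we choose in step (3). Put $\eta_0=\eta/c_\theta$, $\omega=\lambda\eta_0K$ and $\D_0=\sqrt{d\nu^sL\Delta/K}$. Since $2p-1=-s/2$, the parameter settings give
\begin{equation}\label{settings}
\frac{\Delta}{\eta_0K}=L\eta_0d\nu^s=\D_0,\qquad L\eta_0\le\nu^{2p},\qquad \omega\le c_\theta,\qquad \omega^2\hat\sigma\le\sqrt{\frac{L\Delta}K}.
\end{equation}
Fix a coordinate $i$. We show its index only when summing over coordinates. Write $h_k=\nabla_if(\x^k)$, $g_k=\g_i^k$, $\xi_k=g_k-h_k$ and $\varsigma=\max\{\sigma_i,\nu\}$, and define
\[
G=\frac1K\sum_{k=1}^Kh_k^2,\qquad N=\varsigma^2+\frac1K\sum_{k=1}^K\xi_k^2,\qquad V=G+N,\qquad D=\frac{G}{V^p}.
\]
Then $V\ge\varsigma^2\ge\nu^2\ge\varepsilon$ and $\E N\le2\varsigma^2$. Our main task is to bound $\D=\sum_i\E D_i$.

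\medskip\noindent\textbf{(1). Bounding the Steps.}
Let
\[
y_k=\frac1K\sum_{t\le k}g_t^2,\qquad z_k=\beta^{-k}(\bv_i^k+\varepsilon)=\beta^{-k}\varepsilon+\frac1K\sum_{t\le k}\beta^{-t}g_t^2 .
\]
For $k\le K$ we have $1\le\beta^{-k}\le4$, and hence $\beta^{-pk}\le2$. The sequence $z_k$ is nondecreasing, $y_k\le z_k\le8V$, and $y_K\le2V$. Below, any term with a factor $g_t=0$ is read as zero. For every nonincreasing $\psi\ge0$, comparison with an integral gives
\begin{equation}\label{integral}
\sum_{t=1}^Kg_t^2\psi(y_t)\le K\int_0^{y_K}\psi(y)\,dy .
\end{equation}
Put $e_t=|g_t|y_t^{-p}$. As $p\le\frac13$, (\ref{integral}) yields $\sum_te_t^2\le6KV^{1-2p}$. The normalized momentum is
\begin{equation}\label{expand}
u_k=\frac{\m_i^k}{(\bv_i^k+\varepsilon)^p}=\sum_{j=0}^{k-1}(1-\theta)\theta^j\beta^{-pk}g_{k-j}z_k^{-p}.
\end{equation}
Thus $|u_k|\le2\sum_j(1-\theta)\theta^je_{k-j}$, and $\sum_ku_k^2\le24KV^{1-2p}$. Also $e_t\le K^p(1+|g_t|)$, so by induction all iterates are square integrable and the expectations below are finite.

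If $\lambda>0$, then $|\x_i^1|\le\eta_0K\nu^{1-2p}$ and $|\x_i^k|\le|\x_i^1|+\eta\sum_t|u_t|\le6\eta_0KV^{1/2-p}$. So for every admissible $\lambda$,
\begin{equation}\label{steps}
\lambda|\x_i^k|\le6\omega V^{1/2-p},\qquad \sum_{k=1}^K\|\x^{k+1}-\x^k\|^2\le C\eta^2K\sum_iV_i^{1-2p}.
\end{equation}

\noindent\textbf{(2). The Descent Inequality.}
Summing the smoothness inequality over $k$ and using (\ref{steps}), we get
\begin{equation}\label{descent}
\sum_i\sum_kh_ku_k\le\frac\Delta\eta+CL\eta K\sum_iV_i^{1-2p}+\sum_i\sum_k\lambda|\x_i^k||h_k| .
\end{equation}
In one coordinate, the weight-decay term is at most
\[
6\omega K\sqrt G\,V^{1/2-p}=6\omega K\sqrt{DV^{1-p}}\le\frac{1-\theta}{12}KD+C\omega^2KV^{1-p}.
\]
On the left of (\ref{descent}), insert (\ref{expand}) and put $t=k-j$. Following \cite{defossez}, replace $h_{t+j}$ by $h_t$. Smoothness gives
\[
\sum_{t\le K-j}\|\nabla f(\x^{t+j})-\nabla f(\x^t)\|^2\le j^2L^2\sum_k\|\x^{k+1}-\x^k\|^2 .
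\]
By Cauchy--Schwarz, step (1) and $\sum_jj(1-\theta)\theta^j\le C$, the replacement changes the left side of (\ref{descent}) by at most $CL\eta K\sum_iV_i^{1-2p}$. After the replacement, coordinate $i$ contributes
\[
\sum_{j=0}^{K-1}(1-\theta)\theta^j\beta^{-pj}A_j,\qquad\text{where }A_j=\sum_{t=1}^{K-j}\beta^{-pt}h_tg_tz_{t+j}^{-p}.
\]
By Lemma \ref{lem-abel}, this is at least $\frac{1-\theta}6KD-2B$, where $\E B\le CK^{1/3}\ln K\cdot\E V^{1-p}$. Taking expectations and dividing by $K$, we obtain
\begin{equation}\label{master}
\D\le C_1\left(\frac{\Delta}{\eta K}+L\eta\sum_i\E V_i^{1-2p}+\Big(\omega^2+\frac{\ln K}{K^{2/3}}\Big)\sum_i\E V_i^{1-p}\right),
\end{equation}
where $C_1$ depends only on $\theta$.

\medskip\noindent\textbf{(3). Absorbing the Second Moments.}
From $V=G+N$ we have $V^{1-2p}\le\nu^{-2p}D+N^{1-2p}$ and $V^{1-p}\le D+N^{1-p}$. The definition of $\nu$ gives $\sum_i\varsigma_i^s\le2d\nu^s$. The power mean inequality gives $d\nu^2\le\hat\sigma^2$, so $\sum_i\varsigma_i^2\le2\hat\sigma^2$. Since $2-4p=s$ and $2-2p=1+\frac s2$, Jensen's inequality and Cauchy--Schwarz yield
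\begin{equation}\label{moments}
\sum_i\E V_i^{1-2p}\le\nu^{-2p}\D+4d\nu^s,\qquad \sum_i\E V_i^{1-p}\le\D+4\hat\sigma\sqrt{d\nu^s}.
\end{equation}
Substitute (\ref{moments}) into (\ref{master}). By (\ref{settings}), the coefficient of $\D$ on the right is at most $C_1(c_\theta+c_\theta^2+K^{-2/3}\ln K)$. Choose $c_\theta$ small and $C_\theta$ large enough that this is at most $\frac12$.

The assumption on $K$ gives $\hat\sigma\le K^{1/8}\sqrt{L\Delta}$, so $\hat\sigma K^{-2/3}\ln K\le C\sqrt{L\Delta/K}$. By (\ref{settings}), every remaining term is then at most $C\D_0$. Therefore $\D\le C\D_0$. Since $\nu^{-2p}\D_0\le d\nu^s$, (\ref{moments}) now gives $\sum_i\E V_i^{1-2p}\le Cd\nu^s$.

\medskip\noindent\textbf{(4). Passing to the $\ell_q$ Norm.}
Use Jensen's inequality, then $G=DV^p$, then H\"older's inequality with $pr=1-2p$:
\[
\Err_q^q\le\sum_i\E G_i^{q/2}\le\D^{q/2}\Big(\sum_i\E V_i^{1-2p}\Big)^{1-q/2}.
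\]
Hence $\Err_q\le C(L\Delta/K)^{1/4}(d\nu^s)^{1/q-1/4}=C(L\Delta/K)^{1/4}(d^{1/s}\nu)^{1/2}=C\Rate_q$. Enlarging $C_\theta$ completes the proof.
\end{proof}

\begin{remark}
\textbf{Why $\varepsilon$ Can Be Zero.} For $p<\frac12$ the function $y^{-2p}$ is integrable at the origin. So (\ref{integral}) bounds the squared steps without a lower cutoff. At $p=\frac12$ the same integral produces the familiar factor $\ln\frac1\varepsilon$.
\end{remark}

\subsection{Supporting Lemma}

The denominator in $A_j$ depends on the present noise and on future noise. We handle both by summation by parts, which only requires the denominator to be monotone.

\begin{lemma}\label{lem-abel}
In the notation above, there is a random variable $B\ge0$ with $\E B\le CK^p\ln K\cdot\E V^{1-p}$ such that $A_0\ge\frac16KD-B$ and $A_j\ge-B$ for all $j$.
\end{lemma}

\begin{proof}
Put $b_t=\beta^{-pt}\in[1,2]$, $\tau=\varsigma^2/K$ and $\hat z=z+\tau$. For $z>0$ we have $0\le z^{-p}-\hat z^{-p}\le z^{-p}\tau/\hat z$. Young's inequality gives
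\[
b_th_tg_tz^{-p}\ge b_th_tg_t\hat z^{-p}-\tfrac14h_t^2\hat z^{-p}-4g_t^2\psi(z),\qquad \psi(z)=\tau^2z^{-2p}(z+\tau)^{p-2}.
\]
The function $\psi$ is nonincreasing, and $\int_0^\infty\psi\le4\tau^{1-p}$. Define
\[
Q_t=\sum_{l\le t}h_l^2,\qquad M_t=\sum_{l\le t}b_lh_l\xi_l,\qquad Z_t=\tfrac14Q_t+M_t .
\]
Take $z=z_{t+j}\ge y_t$, sum over $t$, and apply (\ref{integral}). This gives
\begin{equation}\label{Aj}
A_j\ge\frac12\sum_{t\le K-j}h_t^2\hat z_{t+j}^{-p}+\sum_{t\le K-j}\hat z_{t+j}^{-p}(Z_t-Z_{t-1})-16K\tau^{1-p}.
\end{equation}

Since $Q_l$ is $\F_{l-1}$-measurable, $W_t=\sum_{l\le t}b_lh_l\xi_l/\sqrt{\varsigma^2+Q_l}$ is a martingale. Let $W=\max_t|W_t|$. By Doob's inequality,
\[
\E W^2\le16\varsigma^2\,\E\ln\Big(1+\frac{Q_K}{\varsigma^2}\Big)\le16\varsigma^2\,\E\ln\frac{KV}{\varsigma^2}\le C\varsigma^{2p}\ln K\cdot\E V^{1-p}.
\]
Summation by parts gives $|M_t|\le2W\sqrt{\varsigma^2+Q_t}\le\frac14(\varsigma^2+Q_t)+4W^2$. Hence $Z_t\ge-\frac14\varsigma^2-4W^2$ for all $t$.

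The weights $\hat z_{t+j}^{-p}$ are nonincreasing in $t$ and lie in $[0,\tau^{-p}]$. A second summation by parts shows that the middle sum in (\ref{Aj}) is at least $-\tau^{-p}(\frac14\varsigma^2+4W^2)$. So the last two terms of (\ref{Aj}) add up to at least $-B$, where
\[
B=K^p\varsigma^{-2p}(17\varsigma^2+4W^2).
\]
This $B$ satisfies the stated bound because $V\ge\varsigma^2$. The first term of (\ref{Aj}) is nonnegative. For $j=0$ it is at least $\frac12KG(9V)^{-p}\ge\frac16KD$.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}

\begin{proof}
Take $n$ and $C_0$ from Lemma \ref{lem-block}. For $j\le\lfloor d/n\rfloor$, let block $j$ consist of the coordinates $(j-1)n+1,\dots,jn$, and put $\varsigma_j=\sigma_{jn}$. Because $\bs$ is sorted,
\[
S:=n\sum_j\varsigma_j^s\ge\|\bs_{\ge n}\|_s^s,\qquad n\sum_j\varsigma_j^2\le\|\bs\|_2^2 .
\]

\noindent\textbf{(1). One Hard Function for Each Block.}
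Given $\epsilon_j>0$, apply Lemma \ref{lem-block} with $\pi=C_0\epsilon_j^2/(C_0\epsilon_j^2+\varsigma_j^2)$. Set
\[
f_j(\x)=\frac{C_0\epsilon_j^2}{L}F\Big(\frac{L\x}{C_0\epsilon_j}\Big),
\]
and rescale the oracle accordingly. Then $f_j$ is $L$-smooth, and each coordinate of its oracle has variance at most $\varsigma_j^2$. Let $f$ be the sum of these functions on their respective blocks, with independent randomness. We have
\begin{equation}\label{budget}
f(0)-\inf f\le\frac{Cn}{L}\sum_j\Big(\epsilon_j^2+K\min\Big\{\epsilon_j^2,\frac{\epsilon_j^4}{\varsigma_j^2}\Big\}\Big).
\end{equation}
For a fixed block, the other blocks can be regarded as part of the algorithm's random seed. So at every iterate the expected $\ell_1$ norm of $\nabla f_j$ is at least $n\epsilon_j/18$, and its expected $\ell_q$ norm is at least $n^{1/q}\epsilon_j/18$. By convexity of the norm,
\[
\E\|\nabla f(\x^k)\|_q\ge\frac1{18}\Big(n\sum_j\epsilon_j^q\Big)^{1/q}.
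\]
After averaging over $k$, some fixed realization of $f$ and its oracle has $\Err_q$ at least this large.

\medskip\noindent\textbf{(2). Dividing the Initial Gap.}
The choice $\epsilon_j=c\sqrt{L\Delta/(dK)}$ makes (\ref{budget}) at most $\Delta$. It gives the second term of the theorem, since $n\lfloor d/n\rfloor\ge d/2$.

For the first term we may assume $S>0$ and omit the blocks with $\varsigma_j=0$. Choose $\epsilon_j=c(L\Delta/(KS))^{1/4}\varsigma_j^{s/q}$. Since $2s/q=1+s/2$,
\[
Kn\sum_j\frac{\epsilon_j^4}{\varsigma_j^2}=c^4L\Delta,\qquad n\sum_j\epsilon_j^2\le c^2\sqrt{\frac{L\Delta}{KS}}\sqrt S\,\|\bs\|_2\le c^2L\Delta .
\]
So (\ref{budget}) is again at most $\Delta$ for small $c$, and $(n\sum_j\epsilon_j^q)^{1/q}=c(S^{2/s}L\Delta/K)^{1/4}$.
\end{proof}

\subsection{Supporting Lemmas}

We first build a chain of length $T$ whose variables are assigned to $\bO(\ln T)$ rows. Variables in the same row will later share coordinates.

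Fix two smooth nondecreasing functions $\chi$ and $\psi$. The function $\chi$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. The function $\psi$ equals $0$ on $(-\infty,1]$ and has derivative $1$ on $[2,\infty)$. All variables range over $[-5,5]$. Let $R_j=(3/2)^j$ and $G_0(a)=-(a+5)$. For $j\ge1$, define
\begin{align*}
\widehat G_j(\ba,y)&=G_{j-1}(\ba)-R_j\chi(a_{\rm last})(y+5),\qquad h_j=\max|\widehat G_j|,\\
G_j(\ba,y,\ba',y')&=(1-\chi(y))\widehat G_j(\ba,y)+\chi(y)\big(\widehat G_j(\ba',y')-h_j\big)-R_j\psi(y),
\end{align*}
where $a_{\rm last}$ is the last entry of $\ba$. Thus $y$ switches from the first copy of $G_{j-1}$ to the second. All these functions are nonpositive. The function $G_j$ has $T_j=3\cdot2^j-2$ variables, which we number in the order written.

The variable of $G_0$ belongs to row $0$. The new variables $y$ and $y'$ belong to rows $2j-1$ and $2j$, and the entries of $\ba$ and $\ba'$ keep their rows. Row $l$ has \emph{width} $R_{\lceil l/2\rceil}$. We write $l(t)$ and $w_t$ for the row and the width of variable $t$.

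\begin{lemma}\label{lem-chain}
Let $G=G_J$ and $T=T_J$.
\begin{enumerate}
\item[(i)] $|G|\le CT$, and $\displaystyle\sum_t\frac{|\partial_tG|}{w_t^2}+\sum_{t,t'}\frac{|\partial_t\partial_{t'}G|}{w_tw_{t'}}\le C$.
\item[(ii)] If $a_T\le3$, there is a $t$ such that $a_t\le3$, $\partial_tG\le-w_t$, and $\partial_{t'}G=0$ for every other $t'$ in the row of $t$.
\item[(iii)] For every $t$ there is a smooth function $P_t(a_1,\dots,a_{t-1})\in[0,1]$ with $\sum_{t'}|\partial_{t'}P_t|/w_{t'}\le C/w_t$ such that, whenever $a_t,\dots,a_T\le1$,
\[
G(\ba)=G(a_1,\dots,a_{t-1},0,\dots,0)-w_tP_t\,a_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\max|G_j|\le2\max|G_{j-1}|+CR_j$, so $\max|G_j|$ and $h_j$ are at most $C2^j$. Let $U_j$ be the supremum of $\sum_t|\partial_tG_j|/w_t$, and let $Y_j$ be the supremum of the second expression in (i) for $G_j$. The two copies enter $G_j$ as a convex combination, and $a_{\rm last}$ has width $\frac23R_j$. The product rule therefore gives
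\[
U_j\le U_{j-1}+C+\frac{C2^j}{R_j},\qquad Y_j\le Y_{j-1}+\frac{C(1+U_{j-1})}{R_j}+\frac{C2^j}{R_j^2}.
\]
Hence $U_j\le C(4/3)^j$ and $Y_j\le Y_{j-1}+C(8/9)^j$, so $Y_j$ is bounded.

(ii) The claim holds for $G_0$. Assume it for $G_{j-1}$, and first consider $\widehat G_j(\ba,y)$ with $y\le3$. If $a_{\rm last}\ge3$, choose the variable $y$. Otherwise choose the variable supplied by $G_{j-1}$. It remains valid: among the derivatives in $\ba$, the added term changes only the one in $a_{\rm last}$ and can only lower it, and $a_{\rm last}$ is alone in its row within $\ba$.

Now consider $G_j$ with $y'\le3$. If $y<2$, then locally $G_j=\widehat G_j(\ba,y)-R_j\psi(y)$, and we apply the preceding paragraph to $(\ba,y)$. If $y>3$, then locally $G_j=\widehat G_j(\ba',y')-h_j-R_j\psi(y)$, and we apply it to $(\ba',y')$. If $2\le y\le3$, we choose $y$. It is alone in its row, and
\[
\partial_yG_j=\chi'(y)\big(\widehat G_j(\ba',y')-h_j-\widehat G_j(\ba,y)\big)+(1-\chi(y))\partial_y\widehat G_j(\ba,y)-R_j\le-R_j .
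\]

(iii) For $G_0$ take $P_1=1$. In $\widehat G_j$, a variable of $\ba$ keeps its $P_t$, because the hypothesis forces $\chi(a_{\rm last})=0$. The variable $y$ has $P_t=\chi(a_{\rm last})$. In $G_j$, a variable of $(\ba,y)$ keeps its $P_t$, because the hypothesis forces $\chi(y)=\psi(y)=0$. For a variable of $(\ba',y')$, $P_t$ is multiplied by $\chi(y)$. So $P_t$ is a product of factors $\chi(a_{t'})$ whose widths are distinct and at least $\frac23w_t$. Summing a geometric series gives the derivative bound.
\end{proof}

\begin{lemma}\label{lem-block}
There is an absolute constant $C_0$, and for every $K$ an integer $n\le C\ln^2(2K)$, with the following property. For every $\pi\in(0,1]$ there is a random function $F:\R^n\to\R$ with an unbiased gradient oracle such that:
\begin{enumerate}
\item[(a)] $\nabla F$ is $C_0$-Lipschitz, and $F(0)-\inf F\le C_0n(1+\pi K)$;
\item[(b)] given $F$, each coordinate of the oracle has variance at most $C_0(1-\pi)/\pi$;
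\item[(c)] for every algorithm, with probability at least $\frac12$ we have $\|\nabla F(\x^k)\|_1\ge n/9$ for all $k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be minimal with $T=T_J\ge4\pi K$. Then $T\le8\pi K+2\le10K$. Let $M$ be the least power of two with $M\ge2\log_2(10K)+1$, so that $M\ge2J+1$. Put $b=\lceil50\ln(40K^2)\rceil$ and $n=Mb$. View $\x$ as an $M\times b$ matrix and set $\z=H\x/M$, where $H$ is a Hadamard matrix of order $M$. Thus $H$ has entries $\pm1$, $HH^\top=MI$, and $\|\z\|^2=\|\x\|^2/M$. Number the rows of $\z$ from $0$.

Fix a smooth odd function $\phi$ with $\phi(y)=y$ on $[-4,4]$, $0\le\phi'\le1$, $|\phi|\le5$ and bounded $\phi''$. Let $\rho(y)=|y-\phi(y)|$, which is smooth and even. Draw independent uniform \emph{keys} $\kappa_1,\dots,\kappa_T\in\{\pm1\}^b$, and define
\[
a_t(\x)=\frac1b\sum_{i=1}^b\kappa_{t,i}\,\phi\Big(\frac{\z_{l(t),i}}{w_t}\Big),\qquad
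F(\x)=nG(\ba(\x))+M\sum_{l=0}^{2J}\sum_{i=1}^bR_{\lceil l/2\rceil}\,\rho\Big(\frac{\z_{l,i}}{R_{\lceil l/2\rceil}}\Big).
\]

\emph{Smoothness and gap.} Along a unit direction in $\x$, the first and second derivatives of $a_t$ are at most $1/(w_t\sqrt n)$ and $C/(w_t^2n)$ in absolute value. The second derivative of the last term of $F$ is bounded by $C$. Now (a) follows from Lemma \ref{lem-chain}(i), $\rho\ge0$ and $\rho(0)=0$.

\emph{Large gradients.} Suppose that $a_T(\x)\le3$, and take $t$ from Lemma \ref{lem-chain}(ii). Put $y_i=\kappa_{t,i}\z_{l(t),i}/w_t$. The chain rule gives $\nabla F(\x)=H^\top W$ for a matrix $W$ that satisfies
\[
\kappa_{t,i}W_{l(t),i}=\frac{\partial_tG}{w_t}\phi'(y_i)+\rho'(y_i)\le-\phi'(y_i)+\rho'(y_i).
\]
The right-hand side equals $-1$ whenever $y_i\le4$. The numbers $\phi(y_i)$ are at least $-5$ and have mean $a_t\le3$, so at least $b/9$ indices satisfy $y_i\le4$. Every vector $u$ satisfies $\|H^\top u\|_1\ge M\|u\|_\infty$, because $u=HH^\top u/M$. Applying this to the columns of $W$ shows that
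\begin{equation}\label{large}
a_T(\x)\le3\quad\Longrightarrow\quad\|\nabla F(\x)\|_1\ge n/9 .
\end{equation}

\emph{The oracle.} Let $F_t$ be $F$ with the keys $\kappa_t,\dots,\kappa_T$ replaced by zero, so that $F_{T+1}=F$. Let $t(\x)\le T+1$ be the least $t\ge1$ such that $a_{t'}(\x)<1$ for all $t'\ge t$. The oracle draws a fresh $\zeta\sim\mathrm{Bernoulli}(\pi)$ and returns
\[
\nabla F_t(\x)+\frac\zeta\pi\big(\nabla F(\x)-\nabla F_t(\x)\big),\qquad t=t(\x).
\]
This is unbiased, and it is exact if $t=T+1$. If $t\le T$, Lemma \ref{lem-chain}(iii) shows that $F=F_{t+1}=F_t-nw_tP_ta_t$ near $\x$. Since $\|n\nabla a_{t'}\|_\infty\le1/w_{t'}$, we get $\|\nabla F(\x)-\nabla F_t(\x)\|_\infty\le C$. This proves (b). It also shows that, given $t(\x)$, the answer involves only the keys with index below $t(\x)+\zeta$.

\emph{Slow progress.} Condition on the algorithm's seed and on the draws $\zeta_1,\dots,\zeta_K$. Put $\tau_k=1+\sum_{l<k}\zeta_l$. Consider an auxiliary run in which the $k$th answer is computed with all keys of index at least $\tau_{k+1}$ replaced by zero. Its $k$th query $\tilde\x^k$ is independent of the keys of index at least $\tau_k$. By Hoeffding's inequality, $\Pr(a_t(\tilde\x^k)\ge1)\le e^{-b/50}$ for $t\ge\tau_k$. So with probability at least $1-KTe^{-b/50}\ge\frac34$, we have $t(\tilde\x^k)\le\tau_k$ for all $k$.

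On this event, replacing those keys by zero changes neither $t(\tilde\x^k)$ nor the $k$th answer. By induction, the true run coincides with the auxiliary run. Finally, Markov's inequality gives $\Pr(\tau_K>T)\le\pi K/T\le\frac14$. Thus, with probability at least $\frac12$, we have $a_T(\x^k)<1$ for all $k\le K$. Now (c) follows from (\ref{large}).
\end{proof}

\section{Proof of Theorem \ref{thm-other}}

We use separable functions, so each coordinate evolves on its own. Consider a coordinate with noise level $\sigma>0$, iterates $y_k$, and an objective $h$ with $|h'|\le\sigma/2$. The oracle returns
\[
g_k=\pm\sigma\quad\text{with probabilities}\quad\tfrac12\big(1\pm h'(y_k)/\sigma\big).
\]
The noise $\xi_k=g_k-h'(y_k)$ has conditional mean zero and conditional variance in $[\frac34\sigma^2,\sigma^2]$, and $|\xi_k|\le\frac32\sigma$. Since $g_k^2=\sigma^2$, the second moment is deterministic. With $\alpha=1-\theta$ and $\mu=\lambda\eta$, Algorithm \ref{alg} becomes
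\begin{equation}\label{scalar}
m_k=\theta m_{k-1}+\alpha g_k,\qquad y_{k+1}=(1-\mu)y_k-a_km_k,\qquad a_k=\frac{\eta}{((1-\beta^k)\sigma^2+\varepsilon)^p}.
\end{equation}
As $(1-\beta^k)/k$ is nonincreasing, we have $1\le a_k/a_l\le(l/k)^p$ for $k\le l$. Let $\gamma$ be the larger and $\gamma'$ the smaller of $\max\{\alpha,1/K\}$ and $\max\{\mu,1/K\}$. Define
\[
\Gamma=\frac{\alpha a_K}{\gamma\gamma'},\qquad H_k=\E|h'(y_k)|,\qquad \bar H=\frac1K\sum_{k=1}^KH_k .
\]
The number $\Gamma$ summarizes the effect of all five hyperparameters. If it is small, the iterates cannot descend a long slope (Lemma \ref{lem-slow}). If it is large, they cannot stay near a minimizer (Lemma \ref{lem-fast}).

\begin{proof}[Proof of Theorem \ref{thm-other}]
Let $\w=(\bs^2+e)^p$ with $e=\varepsilon/(1-\beta^K)$. Coordinate $i$ has $\Gamma_i=\Gamma_0/\w_i$, where $\Gamma_0>0$ does not depend on $i$. By convexity, $\Err_q$ is at least the $\ell_q$ norm of the vector formed by the values $\bar H$ of the $d$ coordinates.

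Suppose that $L\Gamma_i<1$ for some $i$. Apply Lemma \ref{lem-slow} to that coordinate with $\epsilon=\min\{\sigma_i/2,\sqrt{(1-p)L\Delta/5}\}$, and use the zero function elsewhere. The gap is at most $\Delta$ and $\Err_q\ge c\epsilon$, which proves the theorem in this case.

Suppose now that $L\Gamma_i\ge1$ for all $i$. Applying Lemma \ref{lem-fast} to every coordinate gives a problem with
\[
\Err_q\ge c\min\Big\{\sigma_d,\ \sqrt{L\Gamma_0/K}\,\big\|\bs/\sqrt\w\big\|_q\Big\}.
\]
For a second problem, apply Lemma \ref{lem-slow} to every coordinate with
\[
\epsilon_i^2=\min\Big\{\frac{\sigma_i^2}4,\ \frac{(1-p)\Delta\,\w_i^{r+1}}{5\Gamma_0\|\w\|_r^r}\Big\}.
\]
The total gap is at most $\frac5{1-p}\sum_i\Gamma_i\epsilon_i^2\le\Delta$. Since $(r+1)q/2=r$, this problem has
\[
\Err_q\ge c\min\Big\{\sigma_d,\ \sqrt{(1-p)\Delta\|\w\|_r/\Gamma_0}\Big\}.
\]
The product of the two terms that contain $\Gamma_0$ is at least $\sqrt{(1-p)\Lambda_p(\bs)L\Delta/K}$. One of them is at least the square root of this number, and the theorem follows.
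\end{proof}

\subsection{Supporting Lemmas}

We write $\clip(y,b)$ for the projection of $y$ onto $[-b,b]$.

\begin{lemma}\label{lem-anti}
Let $M=\sum_{t\ge k}\omega_t\xi_t$ be a finite sum with deterministic weights. Conditionally on $\F_{k-1}$, each of the events $M\ge c\sigma\|\omega\|$ and $M\le-c\sigma\|\omega\|$ has probability at least $c$.
\end{lemma}

\begin{proof}
We may assume $\sigma\|\omega\|=1$. All expectations are conditional. We have $\frac34\le\E M^2\le1$, and $\E M^4\le C$ by Azuma's inequality. H\"older's inequality gives $\E|M|\ge c$. Since $\E M=0$, the positive and negative parts of $M$ each have mean at least $c/2$. Apply the Paley--Zygmund inequality to each.
\end{proof}

\begin{lemma}\label{lem-slow}
For $0<\epsilon\le\sigma/2$ there is a convex $L$-smooth $h$ with $|h'|\le\epsilon$ such that $h(0)-\min h\le(\frac{4\Gamma}{1-p}+\frac1L)\epsilon^2$ and $\bar H\ge c\epsilon$.
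\end{lemma}

\begin{proof}
Fix $k$ with $K/2<k\le K$. By (\ref{scalar}), $y_k=-\sum_{t<k}\omega_tg_t$ with deterministic weights $\omega_t\ge0$, and
\[
\sum_t\omega_t=\sum_{l<k}(1-\mu)^{k-1-l}a_l(1-\theta^l)
\le\frac{\alpha}{\max\{\alpha,1/K\}}\cdot\frac1{\max\{\mu,1/K\}}\cdot\frac{\sum_{l<k}a_l}{k-1}\le\frac{4\Gamma}{1-p}.
\]
The first inequality uses $1-\theta^l\le\min\{1,\alpha K\}$ and Chebyshev's sum inequality, which applies because $a_l$ is nonincreasing. The second uses $a_l\le a_K(K/l)^p$ and $k-1\ge K/4$.

Let $R=(\frac{4\Gamma}{1-p}+\frac1L)\epsilon$ and $h'(y)=\clip(L(y-R),\epsilon)$. The gap is at most $R\epsilon$. By Lemma \ref{lem-anti}, $\sum_t\omega_t\xi_t\ge0$ with probability at least $c$. On that event $y_k\le R-\epsilon/L$, so $|h'(y_k)|=\epsilon$.
\end{proof}

\begin{lemma}\label{lem-fast}
If $L\Gamma\ge1$, there is a convex $L$-smooth $h$ with $|h'|\le\sigma/2$, minimized at $0$, such that $\bar H\ge c\sigma\min\{1,\sqrt{L\Gamma/K}\}$.
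\end{lemma}

\begin{proof}
Take $h'(y)=\clip(\ell y,\sigma/2)$ with $0<\ell\le L$. Dividing $y_k$, $m_k$ and $g_k$ by $\sigma$ and keeping the numbers $a_k$ fixed, we may assume $\sigma=1$. Put $\kappa=\ell\alpha a_K$. By choosing $\ell$ we can give $\kappa$ any positive value up to $\bar\kappa=L\Gamma\gamma\gamma'$, and $\bar\kappa\ge\gamma\gamma'$. Since $\gamma'\ge1/K$, it suffices to obtain
\begin{equation}\label{goal}
\bar H\ge c\min\{1,\sqrt{\bar\kappa/\gamma}\}.
\end{equation}
Let $Y_k=\ell y_k$, $b_k=m_k/\alpha$ and $\rho_k=a_k/a_K$. Then
\[
b_k=\theta b_{k-1}+g_k,\qquad Y_{k+1}=(1-\mu)Y_k-\kappa\rho_kb_k .
\]
For $K/2<k<K$ we have $1\le\rho_k\le2$ and $0\le\rho_k-\rho_{k+1}\le4/K$. The function $\langle y\rangle=\min\{|y|,\frac12\}$ is subadditive, and $H_k=\E\langle Y_k\rangle$. Let $I$ be the set of integers in $(K/2,3K/4]$. As $K\ge8$, we have $|I|\ge K/8$.

\medskip\noindent\textbf{(1). A Window Inequality.}
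For $k\in I$ and an integer $1\le P\le K/4$, unrolling the recursion gives
\[
Y_{k+P}=(1-\mu)^PY_k-\kappa\theta\omega_kb_{k-1}-\kappa\sum_{t=k}^{k+P-1}\omega_tg_t,\qquad
\omega_t=\sum_{l=t}^{k+P-1}\rho_l(1-\mu)^{k+P-1-l}\theta^{l-t}.
\]
The weights depend on $k$, but for $1\le j\le P$ they satisfy
\[
S_j\le\omega_{k+P-j}\le2S_j,\qquad\text{where }S_j=\sum_{i=0}^{j-1}(1-\mu)^{j-1-i}(1-\alpha)^i .
\]
Let $X_k=\kappa\theta\omega_kb_{k-1}$, which is $\F_{k-1}$-measurable, and let $M=\kappa\sum_t\omega_t\xi_t$. Subadditivity gives
\[
\E\langle X_k+M\rangle\le H_k+H_{k+P}+\kappa\sum_t\omega_tH_t .
\]
By Lemma \ref{lem-anti}, $|X_k+M|\ge|X_k|+c\kappa\|\omega\|$ with conditional probability at least $c$. Averaging over $k\in I$, we obtain
\begin{equation}\label{window}
\frac1{|I|}\sum_{k\in I}\E\Big\langle|X_k|+\kappa\Big(\sum_{j\le P}S_j^2\Big)^{1/2}\Big\rangle\le C\Big(1+\kappa P\max_{j\le P}S_j\Big)\bar H .
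\end{equation}

\noindent\textbf{(2). Strong Damping.}
Choose $\kappa=\min\{\bar\kappa,\gamma^2\}$, so that $\gamma\gamma'\le\kappa\le\gamma^2$, and let $P=\lceil\gamma/(8\kappa)\rceil$. Then $(P-1)\gamma'\le\frac18$, and in particular $P\le K/4$. We have $S_j\le1/\gamma$ for $j\le K$, so the right side of (\ref{window}) is at most $C\bar H$.

The sum $S_j$ is symmetric in $\alpha$ and $\mu$. One of them is at most $\gamma'$ and the other at most $\gamma$. For $P/2\le j\le P$ we have $\gamma j\ge\frac1{16}$, and hence
\[
S_j\ge(1-\gamma')^{j-1}\sum_{i<j}(1-\gamma)^i\ge\frac78\cdot\frac{1-e^{-\gamma j}}{\gamma}\ge\frac c\gamma .
\]
So $\kappa(\sum_jS_j^2)^{1/2}\ge c\sqrt{\kappa/\gamma}$, and (\ref{window}) gives $\bar H\ge c\sqrt{\kappa/\gamma}$. This proves (\ref{goal}) if $\bar\kappa\le\gamma^2$. It also proves (\ref{goal}) if $\gamma\ge\gamma_0$, where $\gamma_0\le\frac12$ is a small absolute constant fixed below.

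\medskip\noindent\textbf{(3). Weak Damping.}
Now let $\gamma<\gamma_0$ and $\bar\kappa>\gamma^2$. Choose instead $\kappa=\min\{\bar\kappa,\gamma\}\in[\gamma^2,\gamma]$. With $Z_k=\sqrt\kappa\,b_{k-1}$, the recursion reads
\begin{equation}\label{osc}
Z_{k+1}=\theta Z_k+\sqrt\kappa\,g_k,\qquad Y_{k+1}=(1-\mu)Y_k-\sqrt\kappa\,\rho_kZ_{k+1}.
\end{equation}
Define the energy $E_k=Y_k^2+\rho_kZ_k^2$. Take $P=\lceil1/(8\sqrt\kappa)\rceil$, so that $(P-1)\gamma\le\frac18$ and $P\le K/4$. Then $S_j\le P$ for $j\le P$, $S_P\ge\frac78P$, and $\kappa P^2\le C$. In particular $|X_k|\ge c|Z_k|$. Combining (\ref{window}) with $H_k=\E\langle Y_k\rangle$ gives
\begin{equation}\label{energy-small}
\frac1{|I|}\sum_{k\in I}\E\big\langle\sqrt{E_k}\big\rangle\le C\bar H .
\end{equation}

It remains to show that the noise builds up energy. Put $E_*=\kappa/(16\gamma)\le\frac1{16}$, $e_k=E_k/E_*$ and $\Psi(e)=(1-e)_+^2$. We claim that for $k\in I$,
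\begin{equation}\label{drift}
\E[\Psi(e_{k+1})|\F_{k-1}]-\Psi(e_k)\le\gamma\big(-16+C\min\{1,e_k\}\big).
\end{equation}

Suppose first that $e_k\le4$. Then $|Y_k|\le\frac12$, so $g_k=Y_k+\xi_k$ and
\[
(Y_{k+1},Z_{k+1})=(\bar Y,\bar Z)+(-\kappa\rho_k,\sqrt\kappa)\,\xi_k,\qquad \bar Z=\theta Z_k+\sqrt\kappa\,Y_k,\quad \bar Y=(1-\mu)Y_k-\sqrt\kappa\,\rho_k\bar Z .
\]
In $\bar Y^2+\rho_{k+1}\bar Z^2$, the leading cross terms $\mp2\sqrt\kappa\rho_kY_kZ_k$ cancel. Since $\alpha$, $\mu$, $\kappa$ and $\rho_k-\rho_{k+1}$ are all at most $4\gamma$, this expression differs from $E_k$ by at most $C\gamma E_k$. Adding the noise and using $\kappa/E_*=16\gamma$, we get
\[
\E[e_{k+1}-e_k|\F_{k-1}]\ge12\gamma-C\gamma e_k,\qquad (e_{k+1}-e_k)^2\le C\gamma(e_k+\gamma).
\]
Since $\Psi(e')\le\Psi(e)-2(1-e)_+(e'-e)+(e'-e)^2$, the left side of (\ref{drift}) is at most $\gamma(-24+C\gamma+Ce_k)$. This gives (\ref{drift}) when $\gamma_0$ is small.

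Suppose next that $e_k>4$. From (\ref{osc}) and $|g_k|=1$ we get $\sqrt{e_{k+1}}\ge(1-C\sqrt\gamma)\sqrt{e_k}-C\sqrt\gamma$, which is at least $1$ when $\gamma_0$ is small. The left side of (\ref{drift}) is then zero, so (\ref{drift}) holds with $C\ge16$.

Take expectations in (\ref{drift}) and sum over $k\in I$. Since $0\le\Psi\le1$ and $\gamma|I|\ge\frac18$, the average of $\E\min\{1,e_k\}$ over $I$ is at least $8/C$. Finally, $\langle\sqrt{E_k}\rangle\ge\sqrt{E_*}\min\{1,e_k\}$. So (\ref{energy-small}) gives $\bar H\ge c\sqrt{\kappa/\gamma}$, which is (\ref{goal}).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The bound on $\Rate_q$ follows from $\|\bs\|_s^s\le1+\ln d$, $2/s\le3$ and $K\ge d^2$.

Fix $e\ge0$ and let $\w=(\bs^2+e)^p$. Both $\w_i$ and $\sigma_i/\sqrt{\w_i}$ are nonincreasing in $i$. So for all $i,j\le d$,
\[
\|\w\|_r\big\|\bs/\sqrt\w\big\|_q^2\ge i^{1/r}\w_i\cdot\frac{j^{2/q}\sigma_j^2}{\w_j}=\Big(\frac ij\Big)^{1/r}\frac{\w_i}{\w_j}.
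\]
Note that $\sigma_j^{2p}=j^{-p/(p_qr)}$. If $p<p_q$, take $i=d$ and $j=1$. As $\w_d/\w_1\ge\sigma_d^{2p}$, the right side is at least $d^\delta$.

If $p>p_q$, take $j=\lceil d^{p_q/p}\rceil$. When $e\le\sigma_j^2$, the choice $i=1$ gives at least $\frac12j^{(p/p_q-1)/r}\ge\frac12d^\delta$. When $e>\sigma_j^2$, the choice $i=d$ gives at least $\frac12(d/j)^{1/r}\ge\frac14d^\delta$.

Thus $\Lambda_p(\bs)\ge\frac14d^\delta$. Since $\delta\le1$ and $K\ge d^7$, we have $(d^\delta/K)^{1/4}\le d^{-3/2}\le\sigma_d\le1$, and Theorem \ref{thm-other} gives the lower bound. The last statement follows from Theorem \ref{thm-upper} and from letting $d\to\infty$.
\end{proof}

\section*{Conclusion}

Under Euclidean smoothness and coordinate-wise noise, the norm that measures the gradient determines the optimal exponent of AdamW. For the $\ell_1$ norm it is the cube root. The square root is minimax optimal for dense noise, but on uneven noise it can lose a power of the dimension that no choice of its hyperparameters recovers.

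Several questions remain open. We have not determined the minimax rate when $\bO(\ln^2K)$ coordinates dominate $\|\bs\|_s$, or whether the threshold on $K$ in Theorem \ref{thm-upper} can be lowered to $\|\bs\|_2^2/(L\Delta)$. Theorem \ref{thm-other} treats constant hyperparameters without bias correction, as in \cite{source}, and we do not claim that the exponent $\delta$ is sharp. Finally, these are worst-case results. Whether the cube root helps in training neural networks is an empirical question that we have not tested.

\end{document}
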